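# A Smooth Switching Curve and a Critical Consumption Bound under an Ornstein–Uhlenbeck Short Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a household that earns a deterministic income at rate $\mu>0$, cannot borrow, and consumes at a rate of at most $\xi>\mu$. It maximises expected consumption, discounted by an Ornstein–Uhlenbeck short rate with positive long-term yield. The value function was known to be a viscosity solution of the Hamilton–Jacobi–Bellman equation; we show that it is a classical solution. For positive surplus $x$, the curve $r=\rho(x)$ separating saving from consumption is $C^\infty$, and the value function has locally Lipschitz second derivatives but is not $C^3$. At zero surplus there is a phase transition in $\lambda=\mu/(\xi-\mu)$: $\rho(0)$ is positive below a finite threshold and exactly zero above it. The threshold is never smaller than an explicit constant $\lambda_c\approx22.36$, and it equals $\lambda_c$ for small volatility. We prove a square-root law for $\rho$ at $0$, with its exact constant, whenever $\rho(0)>0$, and for all $\lambda$ if the volatility is small.

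**Key words:** optimal control, Hamilton–Jacobi–Bellman equation, Vasicek model, free boundary, forward-backward parabolic equation

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 35R35, 49L25

## 1 Introduction

Under a constant positive discount rate, a household with deterministic income and linear utility has no reason to save. This changes if the rate is random and may become negative. If the consumption rate is also bounded, savings take time to spend, and the decision depends on both the rate and the surplus.

Eisenberg [7] studied this problem for an Ornstein–Uhlenbeck short rate. She showed that the value function $V$ is a viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation, gave a comparison result for solutions ordered at zero surplus, and conjectured that a constant barrier for the rate is optimal. For unrestricted consumption she found such a barrier in [8], and it is always strictly positive. A related dividend problem is solved by Bandini et al. [1]. Bounded rates and a limited stock also occur for swing options; see Basei et al. [3] for viscosity solutions and Bender and Dokuchaev [4] for differentiability in the stock variable. We know of no published result on the smoothness of the free boundary in the problem of [7], or on its behaviour at zero surplus. These are our two subjects.

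We keep the assumptions of [7], recalled in Section 2, and let $\xi>\mu>0$ and $\lambda=\mu/(\xi-\mu)$. In the first part we characterise $V$ as a classical solution, without prescribing its boundary values (Proposition 2.4). We then show that the switching curve $r=\rho(x)$ is $C^\infty$ for $x>0$ and determine the exact regularity of $V$ there (Proposition 3.3). Since $\rho'<0$, the optimal barrier is not constant.

The second part concerns small surplus. If $\rho(0)>0$, a household without capital saves even at some positive rates, as in [8]. We prove that this happens for $\lambda<\lambda^*$ and fails for $\lambda>\lambda^*$, where $\lambda_c\le\lambda^*<\infty$ and $\lambda_c>20$ is an explicit universal constant (Proposition 4.4). In particular, $\rho(0)>0$ whenever $\xi\ge1.05\,\mu$. The constant is sharp: $\lambda^*=\lambda_c$ if the volatility $\sigma$ is small (Proposition 4.5). Moreover,
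$$\rho(0)-\rho(x)\sim k\,\sigma\sqrt{x/(\xi-\mu)}\qquad(x\downarrow0)$$
with an explicit $k=k(\lambda)$. This is proved whenever $\rho(0)>0$ (Proposition 4.1), and also for $\rho(0)=0$ if $\sigma$ is small (Proposition 4.5).

The difficulty is that $V_x$ solves a parabolic equation which runs forward in $x$ on one side of the unknown curve and backward on the other. For equations that change type in this way, see Baouendi and Grisvard [2], Dalibard et al. [6], and Iyer and Masmoudi [10]. In those works the coefficient of the evolution variable vanishes at the interface, whereas here it jumps. We borrow the $L^1$ comparison technique of Kato and Kruzhkov, the directional monotonicity argument for obstacle problems [14], and the hodograph transform [11]. Square-root boundaries are familiar from American options near expiry [9, 13], which lead to one-phase problems.

## 2 Restricted Consumption under an Ornstein–Uhlenbeck Short Rate

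Let $W$ be a standard Brownian motion, $a,\sigma>0$, and
$$dr_t=a(\tilde b-r_t)\,dt+\sigma\,dW_t,\qquad r_0=r,\qquad D_t=e^{-\int_0^tr_s\,ds}.$$
Throughout we assume $\xi>\mu>0$ and
$$b:=\tilde b-\beta>0,\qquad \beta:=\sigma^2/(2a^2).$$
A progressively measurable $c$ with values in $[0,\xi]$ is admissible if $X_t=x+\mu t-\int_0^tc_s\,ds\ge0$ for all $t$. The return function and the value function are
$$V^c(r,x)=\mathbb E\int_0^\infty D_tc_t\,dt,\qquad V=\sup_cV^c.$$
With $Lg=\frac{\sigma^2}2g_{rr}+a(\tilde b-r)g_r-rg$, the HJB equation is
$$LV+H(V_x)=0,\qquad H(u)=\mu u+\xi(1-u)^+.\tag{2.1}$$
From [7, Propositions 4.2 and 4.4] we use that $V$ is locally Lipschitz, increasing and concave in $x$, and a viscosity solution of (2.1) for $x>0$.

**Normalisation.** Dividing $x,c,\mu,\xi$ and $V$ by $\xi-\mu$ gives a problem of the same kind. We therefore assume
$$\xi-\mu=1,\qquad\text{so that }\mu=\lambda.$$
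Only the asymptotic formulas (4.2) and (4.10) are stated in the original units.

The letter $C$ denotes varying constants. For jointly Gaussian $(Z,G)$ one has
$$\mathbb E[e^{-Z}f(G)]=\mathbb E[e^{-Z}]\;\mathbb E[f(G-\operatorname{Cov}(G,Z))].\tag{2.2}$$
With the Vasicek bond price formula, this gives $\mathbb E[D_te^{n|r_t|}]\le Ce^{C|r|-bt}$ for every $n\ge0$. In particular, $0\le V\le Ce^{C|r|}$.

Put $\nu(r)=e^{-a(r-\tilde b)^2/\sigma^2}$ and $\varphi=\nu e^{-r/a}$. Then
$$Lg=\frac{\sigma^2}{2\nu}(\nu g_r)_r-rg,\qquad Le^{-r/a}=-be^{-r/a},\qquad L^*\varphi=-b\varphi .$$

### 2.1 The Properties of $V_x$

**Proposition 2.1.** *For $x>0$, the derivatives $V_r,V_x,V_{rr}$ exist and are locally Lipschitz, and (2.1) holds pointwise. Moreover, $0\le V_x\le Ce^{C|r|}$ and $V_x(r,0+)\ge1$.*

*Proof.* Rescale time by $x$, and let $B_t=x^{-1/2}W_{xt}$. Then
$$V(r,x)=\sup_c\mathbb E\int_0^\infty xe^{-Z_t}c_t\,dt,$$
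$$Z_t=\tilde bxt+(r-\tilde b)\frac{1-e^{-axt}}a+\frac{\sigma\sqrt x}a\int_0^t\big(1-e^{-ax(t-s)}\big)\,dB_s .$$
Here $c$ ranges over the $B$-adapted strategies admissible for capital $1$, a set independent of $(r,x)$.

The variable $Z_t$ and its first two derivatives in $(r,x)$ are jointly Gaussian. Their means and variances grow polynomially in $t$, locally uniformly for $x>0$. By (2.2), the second derivatives of $xe^{-Z_t}$ have $L^1$-norm at most $C(1+t)^Ce^{-bxt}$. So $V$ is a supremum of functions with locally uniformly bounded Hessians, and is locally semiconvex.

If a smooth $f$ touches $V(\cdot,x_0)$ strictly from below, apply the supersolution property to $f(r)-n(x-x_0)^2$ and let $n\to\infty$. Since $H\ge0$, we get $Lf\le0$ at the contact point. Hence $V_{rr}$ is locally bounded above. Together with $V_{xx}\le0$ and semiconvexity, this bounds the whole Hessian locally. Thus (2.1) holds almost everywhere. Solving it for $V_{rr}$ shows that $V_{rr}$ is locally Lipschitz.

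A strategy admissible for capital $\varepsilon$ becomes admissible for capital $0$ if it is delayed by $\varepsilon/\mu$. Therefore
$$V(r,\varepsilon)-V(r,0)\le\frac{\xi\varepsilon}\mu\int_0^\infty\mathbb E[|r_t|D_t]\,dt,$$
and concavity gives the bound on $V_x$.

Conversely, let $c$ be admissible for capital $0$. With capital $\varepsilon$ we may replace $c$ by $\xi$ until $\int_0^t(\xi-c_s)ds=\varepsilon$, which happens by time $\varepsilon$. Hence $V(r,\varepsilon)-V(r,0)\ge\varepsilon\,\mathbb E\min_{t\le\varepsilon}D_t$, and $V_x(r,0+)\ge1$. $\square$

Call a function $g$ *regular* if it is locally Lipschitz and $g_{rr}\in L^\infty_{\rm loc}$. By interpolation, $g_r$ is then locally $\frac12$-Hölder continuous. The function
$$w:=V_x-1$$
is regular for $x>0$ and non-increasing in $x$, and $w(r,\infty)=-1$. Differentiating (2.1) gives
$$\mathcal Pw:=Lw+\partial_xh(w)=r\quad\text{a.e.},\qquad h(w)=\mu w^++w^- .\tag{2.3}$$
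A translate $g(r,x)=w(r+\varepsilon,x)$ satisfies
$$\mathcal Pg=r+\varepsilon(1+g+ag_r).\tag{2.4}$$
Since $h$ is convex and $|h'|\le\xi$, we also have, for regular $g$ and smooth $\chi$,
$$\mathcal P(g+\chi)\le\mathcal Pg+L\chi+\xi|\chi_x|\qquad\text{if }g_x\le0\text{ and }\chi\ge0.\tag{2.5}$$

**Proposition 2.2.** *Let $g_1,g_2$ be regular, $z=(g_1-g_2)^+$ and $Q=h(g_1\vee g_2)-h(g_2)$.*

*(i) Let $g_1,g_2$ be defined for $r\in\mathbb R$, $x>0$ and an additional variable $t\ge0$. Suppose they are bounded in modulus by $C(1+x)e^{C|r|}$ and have limits as $x\downarrow0$. If $(\partial_t+\mathcal P)g_1\ge(\partial_t+\mathcal P)g_2$ a.e. and $g_2\ge0$ at $x=0$, then $g_1\le g_2$.*

*(ii) Let $g_1,g_2$ be Lipschitz on $[r_1,r_2]\times[x_1,x_2]$, with bounded second $r$-derivatives. Suppose $z=0$ for $r\in\{r_1,r_2\}$, $Q\ge0$ for $x=x_1$, and $Q\le0$ for $x=x_2$. If $\mathcal Pg_1>\mathcal Pg_2$ a.e. on $\{z>0\}$, then $g_1\le g_2$. The same holds with $\frac12\partial_{rr}$ in place of $L$.*

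*Proof.* (i) Kato's inequality $(f^+)''\ge1_{\{f>0\}}f''$ and the chain rule give $z_t+Lz+Q_x\ge0$ in distributions. We have $|Q|\le\xi z$. Also $Q\ge0$ at $x=0$, because $h$ increases on $[0,\infty)$.

Test with $\varphi(r)e^{-bx/(2\xi)}$; the decay of this weight justifies removing cut-offs. The bounded function $I(t)=\iint z\varphi e^{-bx/(2\xi)}\,dr\,dx\ge0$ then satisfies $I'\ge bI/2$. Hence $I=0$.

(ii) On each component of $\{z(\cdot,x)>0\}$, Green's formula gives $\int\varphi Lz\,dr\le-b\int\varphi z\,dr\le0$. Also $\int Q_x\,dx\le0$. Thus $\iint_{\{z>0\}}\varphi(\mathcal Pg_1-\mathcal Pg_2)\le0$, which forces $z=0$. For $\frac12\partial_{rr}$, use the weight $1$. $\square$

Fix $\psi(r)=\sqrt{1+r^2}+Ce^{-r/a}$, with $C$ so large that $L\psi\le0$.

**Proposition 2.3.** *The function $w$ is non-increasing in $r$ and in $\lambda$, and $0\le-w_x\le\psi(r)$. Moreover,*
$$w(r,x)\le K\big(\cosh((R-r)^+/a)-1\big)\tag{2.6}$$
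*if either $K=1$ and $R$ is large, or $K>0$, $R=K\beta$ and $K(b-R)\ge a$.*

*Proof.* We apply Proposition 2.2(i) repeatedly, recalling that $w(r,0+)\ge0$.

- By (2.4), $g=w(r+\varepsilon e^{-at},x)$ satisfies $(\partial_t+\mathcal P)g=r+\varepsilon e^{-at}(1+g)\ge r$. Hence $g\le w$.
- If $\hat w$ belongs to $\hat\lambda>\lambda$, then $\mathcal P\hat w=r+(\lambda-\hat\lambda)\partial_x\hat w^+\ge r$. Hence $\hat w\le w$.
- We have $\mathcal P(-x\psi)\ge\psi\ge r$, so $w\ge-x\psi$. Thus $g=w(r,x+\varepsilon)+\varepsilon\psi(r)$ is non-negative at $x=0$, and $\mathcal Pg\le r$ by (2.5). Hence $w\le g$.

Finally, let $g$ be the right side of (2.6). For $r>R$ we have $Lg=0\le r$. For $s=(R-r)/a>0$,
$$Lg-r=-Kb\sinh s+K\beta e^{-s}+Kr(1-e^{-s})-r .$$
For $K=1$ this equals $-b\sinh s+(\beta-R+as)e^{-s}$, which is non-positive if $R$ is large. For $R=K\beta$ it is at most $(-Kb+KR+a)s\le0$. In both cases $w\le g$. $\square$

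### 2.2 The Value Function as a Classical Solution

**Proposition 2.4.** *$V$ is the only solution of (2.1) on $\mathbb R\times[0,\infty)$ such that $V,V_r,V_{rr},V_x$ are continuous, $|V|\le Ce^{C|r|}$ for some $C$, and $V_x(\cdot,0)\ge1$.*

*Proof.* By Proposition 2.3 and (2.3), $w$, $w_x$ and $Lw$ are bounded on bounded subsets of $\mathbb R\times(0,\infty)$. Hence so are $w_r$ and $w_{rr}$. Thus $w$ and $w_r$ extend continuously to $x=0$. By integration in $x$ and by (2.1), so do $V_r$ and $V_{rr}$.

Let $V_1,V_2$ be two such solutions. For $0<\delta<a/\sigma^2$ and large $K$, the function $\Psi=e^{bx/(4\xi)-r/a}(K+e^{\delta r^2})$ satisfies $L\Psi\le-\frac b2\Psi$. Suppose $M=\sup(V_1-V_2)/\Psi>0$. The supremum is attained.

At a maximum point, $L(V_1-V_2)\le ML\Psi$ and $\partial_xV_1\le\partial_xV_2+M\Psi_x$. The latter is an equality if $x>0$. If $x=0$, then $\partial_xV_1\ge1$, and $H$ increases on $[1,\infty)$. In both cases $H(\partial_xV_1)\le H(\partial_xV_2)+\xi M\Psi_x$. Subtracting the two equations gives $0\le M(L\Psi+\xi\Psi_x)<0$, a contradiction. $\square$

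## 3 The Switching Curve and the Optimal Strategy

In Section 4 we will also meet the limit equation
$$\tfrac12g_{rr}+\partial_xh(g)=1,\tag{3.1}$$
so the next two propositions cover it as well.

**Proposition 3.1.** *Let $g$ be regular and non-increasing in both variables near $z_0$, and let it solve (2.3) or (3.1) there. If $g(z_0)=0$, then $g_r(z_0)<0$.*

*Proof.* Write $\mathcal P$ for the operator in either equation, and let $q=-g_r$. Take a closed square centred at $z_0$, of half-side $3\delta$, on which $g\ge-\frac12$ and $-g_x\le C_0$. For $|z_1-z_0|\le\delta$, consider on the square of half-side $\delta$ about $z_1$ the functions
$$\chi(z)=(C_0+2)\frac{|z-z_1|^2}{\delta^2},\qquad g_1=g(r+K\varepsilon,x-\varepsilon),\qquad g_2=(1-N\varepsilon)g+\varepsilon\chi .$$
By (2.5), $\mathcal Pg_2\le(1-N\varepsilon)\mathcal Pg+\varepsilon C_1$, with $C_1$ independent of $K,N,z_1$. For fixed $K,N$, uniformly in $z$ and $z_1$ as $\varepsilon\downarrow0$,
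$$g_1-g_2\le\varepsilon\big(C_0-Kq+Ng-\chi+o(1)\big).\tag{3.2}$$

For (2.3), take $N=0$ and $K>2(aC_0+C_1)$. On $\{g_1>g_2\}$ we have $Kq\le C_0+o(1)$. There (2.4) gives
$$\mathcal Pg_1\ge r+\varepsilon\big(K/2-aC_0-o(1)\big)>\mathcal Pg_2.$$

For (3.1), take $N>C_1$, so that $\mathcal Pg_1=1>\mathcal Pg_2$. On $\{g>0\}$ we have $g_{rr}\ge2$ and $g_r\le0$, hence $q>0$. By compactness we can choose $K>0$ with $Ng-Kq\le1$.

In both cases (3.2) gives $g_1<g_2$ on the boundary of the square. Proposition 2.2(ii) yields $g_1(z_1)\le g_2(z_1)$. Taking $z_1=z_0$ and $z_1=z_0-\varepsilon(K,-1)$, we obtain, for all small $\varepsilon$,
$$g\big(z_0+\varepsilon(K,-1)\big)\le0\le g\big(z_0-\varepsilon(K,-1)\big).$$

Write $z_0=(\bar r,\bar x)$. Suppose the right side of the equation is non-negative at $z_0$. Near $z_0$, in the wedge $\{x\le\bar x,\ r>\bar r+K(\bar x-x)\}$, the function $-g\ge0$ solves a linear parabolic equation with time $x$ and a strictly positive source. The strong maximum principle and Hopf's lemma give $q(z_0)>0$.

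Otherwise the right side is negative near $z_0$. Then the same argument applies to $g\ge0$ in the opposite wedge, with time $-x$. $\square$

Below, $[f]$ denotes the jump of $f$ across the zero set of $g$: the limit from $\{g<0\}$ minus the limit from $\{g>0\}$.

**Proposition 3.2.** *Let $g(y,x)$ be a regular solution of*
$$\tfrac12g_{yy}+e_1(y)g_y+e_0(y)g+\partial_xh(g)=e(y)$$
*with smooth coefficients, and let $g(z_0)=0>g_y(z_0)$. Near $z_0$, the zero set is a $C^\infty$ curve $y=\gamma(x)$, and $g$ is $C^1$ and is $C^\infty$ up to the curve from either side. With $p=-g_x$ and $q=-g_y$, on the curve*
$$\gamma'=-p/q,\qquad[g_{yy}]=-2\xi p,\qquad[p_y]=2\xi p^2/q.\tag{3.3}$$
*The local bounds for the derivatives of $\gamma$ depend only on $\mu$, on bounds for the coefficients and their derivatives, and on bounds for $g_x,g_y,1/g_y,g_{yy}$ in a fixed neighbourhood.*

*Proof.* **Step 1: a fixed interface.** Define $Y(z,x)$ by $g(Y(z,x),x)=z$. Then $Y$ is Lipschitz, $Y_{zz}$ is bounded, and $Y_z$ is Hölder continuous and bounded away from $0$. Put $s(z)=s_-=1$ for $z<0$ and $s(z)=s_+=-\mu$ for $z>0$. The equation becomes
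$$s(z)Y_x=\frac{Y_{zz}}{2Y_z^2}-e_1(Y)+\big(e(Y)-e_0(Y)z\big)Y_z.\tag{3.4}$$

**Step 2: a linear estimate.** For $2\le\ell<\infty$, let $W_\ell^{2,1}$ be the space of $v$ with $v,v_z,v_{zz},v_x\in L^\ell$. We use three classical facts about $s_0\partial_x-\partial_{zz}+1$ with a constant $s_0\ne0$ [12, Chapters II and IV].

- It is an isomorphism from $W^{2,1}_\ell(\mathbb R^2)$ onto $L^\ell(\mathbb R^2)$.
- The trace on $\{z=0\}$ maps $W^{2,1}_\ell$ boundedly into $\mathcal T=W_\ell^{1-1/(2\ell)}(\mathbb R)$.
- On a half-plane $\{\pm z>0\}$, the $W^{2,1}_\ell$-norm of a function is bounded by the $L^\ell$-norm of its image and the $\mathcal T$-norm of its trace.

Let $v\in W^{2,1}_\ell(\mathbb R^2)$ have compact support, and put $f=s(z)v_x-v_{zz}+v$. Let $N_\pm$ solve $(s_\pm\partial_x-\partial_{zz}+1)N_\pm=f(\pm|z|,x)$ on $\mathbb R^2$. These functions are even in $z$.

Take Fourier transforms in $x$, with dual variable $\theta$, and put $\omega_\pm=(1+is_\pm\theta)^{1/2}$. Integrating the equations against $e^{-\omega_\pm|z|}$ over the two half-lines gives
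$$\omega_\pm\hat v(0)\pm\hat v_z(0)=\omega_\pm\hat N_\pm(0).$$
Therefore
$$\hat v(0)=\frac{\omega_+\hat N_+(0)+\omega_-\hat N_-(0)}{\omega_++\omega_-}.$$
Since $|\arg\omega_\pm|<\pi/4$, the two quotients $\omega_\pm/(\omega_++\omega_-)$ are Mikhlin multipliers. They are bounded on $L^\ell(\mathbb R)$ and commute with translations, so they are bounded on $\mathcal T$. The three facts now give $\|v\|_{W^{2,1}_\ell}\le C\|f\|_{L^\ell}$.

Freezing coefficients, cutting off and interpolating as usual, we obtain for rectangles $\mathcal Q'\Subset\mathcal Q$ and $v\in W^{2,1}_\ell(\mathcal Q)$
$$\|v\|_{W^{2,1}_\ell(\mathcal Q')}\le C\big(\|sv_x-\alpha v_{zz}-\alpha_1v_z-\alpha_0v\|_{L^\ell(\mathcal Q)}+\|v\|_{L^\ell(\mathcal Q)}\big).\tag{3.5}$$
Here $\alpha$ is continuous and positive on $\overline{\mathcal Q}$, and $\alpha_0,\alpha_1$ are bounded.

**Step 3: induction.** Let $\alpha=1/(2Y_z^2)$, $Y^n=\partial_x^nY$, and $\mathcal W=\bigcap_{\ell<\infty}W^{2,1}_{\ell,\rm loc}$. We know $Y\in\mathcal W$. Since $Y_{zz}$ is bounded, the difference quotients of $Y$ in $x$ solve homogeneous equations of the form in (3.5), with uniformly bounded coefficients. Hence $Y^1\in\mathcal W$.

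Suppose $Y^0,\dots,Y^n\in\mathcal W$ with $n\ge1$. Differentiating (3.4) $n$ times gives
$$sY^n_x=\alpha Y^n_{zz}+\alpha_1Y^n_z+R_n .$$
Here $\alpha_1$ is the derivative of the right side of (3.4) with respect to $Y_z$, and is bounded. The term $R_n$ is a polynomial in $Y^j$ ($j\le n$) and $Y^j_z,Y^j_{zz}$ ($j<n$), with coefficients smooth in $(z,Y,Y_z)$. By Hölder's inequality, the $x$-derivatives of $\alpha,\alpha_1,R_n$ lie in every $L^\ell_{\rm loc}$. Applying (3.5) to the difference quotients of $Y^n$ gives $Y^{n+1}\in\mathcal W$.

By Sobolev's embedding, all $Y^n$ and $Y^n_z$ are continuous. Solving (3.4) for $Y_{zz}$ shows that $Y$ is smooth on each closed side of $\{z=0\}$. As $\gamma=Y(0,\cdot)$, the regularity claims and the bounds follow.

The first identity in (3.3) comes from $g(\gamma(x),x)=0$, and the second from the equation. The third follows by differentiating $[g_y]=0$ along the curve. $\square$

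**Proposition 3.3.** *There is a function $\rho\in C([0,\infty))\cap C^\infty((0,\infty))$ with $\rho(0)\ge0$, $\rho'<0$ and $\rho(\infty)=-\infty$ such that, for $x>0$,*
$$V_x(r,x)>1\iff r<\rho(x),\qquad V_x(r,x)<1\iff r>\rho(x).$$
*Further, $V_x(r,0)=1$ exactly for $r\ge\rho(0)$. On $\{x>0\}$, $V$ has locally Lipschitz second derivatives and is $C^\infty$ up to the curve $r=\rho(x)$ from either side. The derivative $V_{xrr}$ jumps at every point of this curve.*

*Proof.* By (2.3), $w$ cannot vanish on an open set. Monotonicity and (2.6) therefore give $w<0$ for $r>R$, $x>0$.

Suppose $w(\cdot,x_1)\le0$ for some $x_1$. For $x>x_1$, the function $u=V_x\in[0,1]$ then satisfies $Lu=u_x\le0$. If $u(-\infty,x)=c>0$, then as $r\to-\infty$
$$\nu u_r\le\frac{c}{\sigma^2}\int_{-\infty}^rs\,\nu(s)\,ds\sim-\frac c{2a}\,\nu(r),$$
which contradicts $u\le1$. So $u=0$ for $x>x_1$, and $V(r,x_1)=V(r,\infty)=\xi\int_0^\infty\mathbb ED_t\,dt$. But every admissible strategy has $\int_0^{x_1+1}(\xi-c_t)dt\ge1$, and so falls short of this value by at least $\mathbb E\min_{t\le x_1+1}D_t>0$. This is a contradiction.

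Hence $w(\cdot,x)$ changes sign for each $x>0$. By Proposition 3.1 its zero $\rho(x)$ is unique. Monotonicity and continuity give
$$\rho(0+)=\min\{r:w(r,0)=0\}=:\rho(0),$$
and $w(r,\infty)=-1$ gives $\rho(\infty)=-\infty$. For $r>\rho(0)$ we have $w_x=Lw-r$ with zero initial values. Thus $-r=w_x(r,0)\le0$, and $\rho(0)\ge0$.

Proposition 3.2, with $y=r/\sigma$, shows that $\rho$ is smooth and that $w$ is $C^1$ and piecewise smooth. Equation (2.1) transfers this to $V$.

In $\{w<0\}$, the function $p=-w_x\ge0$ solves $p_x=Lp$. If it vanished at a point $(r_1,x_1)$ there, the strong maximum principle would give $w(r,x_1)=0$ for $r>\rho(0)$, which is false. If $p=0$ at a point of the curve, Hopf's lemma gives $[p_r]>0$, contradicting (3.3). So $p>0$ on the curve, and (3.3) yields $\rho'<0$ and $[w_{rr}]\ne0$. $\square$

**Remark 3.4.** Itô's formula and (2.1) give
$$V-V^c=\mathbb E\int_0^\infty D_t\,(\xi w^-+c_tw)(r_t,X_t)\,dt,$$
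with a non-negative integrand. So an admissible $c$ is optimal if and only if, almost everywhere, $c_t=0$ when $r_t<\rho(X_t)$, and $c_t=\xi$ when $r_t>\rho(X_t)$ and $X_t>0$.

Such a strategy exists. Extend $\rho^{-1}$ by $0$ to $[\rho(0),\infty)$. The feedback $c^n=\xi\wedge n(X-\rho^{-1}(r))^+$ is admissible, and its integrand is at most $D_t\xi^2\psi(r_t)/n$. Any weak* limit point of $(c^n)$ is admissible and optimal. $\blacksquare$

## 4 The Switching Curve for Small Surplus

Let $Z$ be standard normal with distribution function $\Phi$. Put $I_0=\Phi$ and $I_n(k)=\mathbb E[((k+Z)^+)^n]$. Then $I_1=k\Phi+\Phi'$ and, for $n\ge1$,
$$I_n'=nI_{n-1},\qquad I_{n+1}=kI_n+nI_{n-1}.$$

### 4.1 The Case $\rho(0)>0$

Let $\kappa=\kappa(\lambda)$ be the positive root of
$$(1+\lambda)\,\kappa^2I_1(\kappa)=\Phi'(\kappa).\tag{4.1}$$
It is unique, because the left side increases from $0$ to $\infty$ and the right side decreases.

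**Proposition 4.1.** *If $\rho(0)>0$, then as $x\downarrow0$*
$$\rho(0)-\rho(x)\sim\kappa\sigma\sqrt{\frac x{\xi-\mu}},\qquad\rho'(x)\sim-\frac{\kappa\sigma}{2\sqrt{(\xi-\mu)x}}.\tag{4.2}$$

*Proof.* **Step 1: blow-ups.** Write $\rho_0=\rho(0)$ and
$$g^\varepsilon(y,x)=\frac{w(\rho_0+\sigma\varepsilon y,\varepsilon^2x)}{\rho_0\varepsilon^2}.$$
The derivatives $w_x,w_{rr}$ are bounded near $(\rho_0,0)$, and $w=w_r=0$ at this point. So every sequence $\varepsilon\to0$ has a subsequence along which $g^\varepsilon$ and $g^\varepsilon_y$ converge locally uniformly on $\mathbb R\times[0,\infty)$. The limit $g$ solves (3.1), is non-increasing in both variables, and has bounded $g_x$ and $g_{yy}$.

We have $g(y,0)=0$ for $y\ge0$. Since $Lw\ge r$ on $\{w>0\}$, also $g(y,0)\ge y^2$ for $y<0$. By Propositions 3.1 and 3.2, the zero set of $g$ in $\{x>0\}$ is a smooth curve $y=\gamma(x)\in[-C\sqrt x,0]$. By the uniform bounds in Proposition 3.2, the zero curves of $g^\varepsilon$ converge to $\gamma$ in $C^1_{\rm loc}((0,\infty))$.

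Put $p=-g_x$, $q=-g_y$ and $\pi(x)=-w_x(\rho(x),x)/\rho_0$. By (3.3),
$$p(\gamma(x),x)=\lim\pi(\varepsilon^2x).$$
For $x>0$ we have $q>0$. On $\{g>0\}$ this follows from $g_{yy}\ge2$, and on $\{g<0\}$ from the strong maximum principle.

We shall use the following maximum principle. Let $f$ be bounded and continuous for $x>0$, and continuous up to the half-line $\{y>0,\ x=0\}$. Suppose that $f$ is smooth off the curve, with $\frac12f_{yy}+h'(g)f_x\ge0$. Then $f$ is bounded by its supremum over the curve and this half-line.

To see this, let $B$ be a Brownian motion and use optional stopping. Started in $\{g>0\}$, the process $(y+B_t,x+\mu t)$ hits the curve almost surely, since $\gamma\le0$. Started in $\{g<0\}$, the process $(y+B_t,x-t)$ almost surely exits through the curve or the half-line.

**Step 2: $p\le1$ for every blow-up.** On the half-line, $g$ is smooth and $p=1$. Suppose $\limsup_{x\downarrow0}\pi(x)>1$, and blow up along $\varepsilon$ with $\pi(\varepsilon^2)$ tending to this value. By the maximum principle, $p$ has a global maximum at $(\gamma(1),1)$. Thus $[p_y]\le0$ there, contradicting (3.3). So $\limsup\pi\le1$, and the maximum principle gives $p\le1$ for every blow-up.

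**Step 3: an auxiliary function.** Put $m=1-p\ge0$ and $\zeta=g^-/q^2$. In $\{g<0\}$, the operator $\mathcal H=\partial_x-\frac12\partial_{yy}$ satisfies $\mathcal Hg^-=1$ and $\mathcal Hq=\mathcal Hm=0$. Also $q_y=-2m$. Therefore
$$\zeta_y=\frac{1+4m\zeta}q,\qquad\mathcal H\zeta=\zeta_y^2\,T(m,\zeta),\qquad T(m,\zeta):=\frac{1-4m-12m^2\zeta}{(1+4m\zeta)^2}.$$
For $m,\zeta\ge0$,
$$\partial_mT=-\frac{4+8\zeta+8m\zeta}{(1+4m\zeta)^3}<0 .$$

The same identities hold for the explicit solution $x\big(I_2(\eta)/I_2(\kappa)-1\big)$, where $\eta=-y/\sqrt x\le\kappa$. For this solution,
$$m=\frac{\Phi(\eta)}{I_2(\kappa)},\qquad\zeta=\frac{I_2(\kappa)\big(I_2(\kappa)-I_2(\eta)\big)}{4I_1(\eta)^2}.$$
Eliminating $\eta$ gives $m=M(\zeta)$, where $M$ is smooth and positive on $[0,\infty)$, $M'<0$, and $M(\infty)=0$. The equation $\mathcal Hm=0$ becomes $\frac12M''=M'\,T(M,\zeta)$. With $P=\kappa I_1(\kappa)/I_2(\kappa)$, and using (4.1),
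$$M(0)=1-P,\qquad M'(0)=-\frac{2I_1(\kappa)\Phi'(\kappa)}{I_2(\kappa)^2}=-2\xi P^2.$$

For an arbitrary blow-up, define the bounded function $J=m-M(\zeta)$. In $\{g<0\}$,
$$\mathcal HJ=-M'(\zeta)\,\zeta_y^2\,\big(T(m,\zeta)-T(M(\zeta),\zeta)\big),$$
so $J\,\mathcal HJ\le0$. In $\{g\ge0\}$ we have $J=P-p$. At the half-line, $m\to0$, $g^-\sim x$ and $q=O(x)$, so $J\to0$. Hence the maximum principle applies to $J^2$. On the curve, (3.3) gives
$$[J_y]=-\frac{2\xi p^2+M'(0)}q=\frac{2\xi(P+p)}q\,J.\tag{4.3}$$

**Step 4: conclusion.** Blow up along a sequence realising $\limsup_{x\downarrow0}|\pi(x)-P|$. Then $J^2$ has a global maximum at $(\gamma(1),1)$, so $J\cdot[J_y]\le0$ there. By (4.3), $J=0$ at this point. Hence $\pi(x)\to P$.

It follows that every blow-up has $p=P$ in $\{g>0\}$. There $g_{yy}=2(1+\mu P)$, and since $g=g_y=0$ at the origin,
$$g=(1+\mu P)y^2-Px .$$
By the recursion for $I_n$, (4.1) is equivalent to $P=(1+\mu P)\kappa^2$. So $\gamma(x)=-\kappa\sqrt x$ for every blow-up. The $C^1$ convergence of the curves at $x=1$ gives (4.2). $\square$

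### 4.2 The Case $\rho(0)=0$

Define
$$S(k)=1-\frac{3kI_2(k)}{I_3(k)},\qquad\Lambda(k)=\frac3{k^2}+\frac2{S(k)} .$$

**Proposition 4.2.** *There is $k_0\in(0,\frac23)$ such that, for $k\ge0$, $S(k)>0$ exactly if $k<k_0$. On $(0,k_0)$, $\Lambda$ is strictly convex and tends to $\infty$ at both ends. Its minimum*
$$\lambda_c:=\min_{(0,k_0)}\Lambda=\Lambda(k_c)$$
*satisfies $\lambda_c>20$.*

*Proof.* We have $I_3S=2\big((1-k^2)\Phi'-k^3\Phi\big)$. This decreases on $[0,1]$, is positive at $0$, and is negative at $\frac23$ and on $[1,\infty)$. This gives $k_0$.

Let $G=I_3'/I_3$, so that $S=1-kG$. The function $I_3$ is log-concave, being a convolution of log-concave functions. The function $I_3/\Phi'=\int_0^\infty s^3e^{ks-s^2/2}ds$ is log-convex. Hence $-1\le G'\le0$. Since $G(0)<2$ and $S(\frac23)<0$, we get $\frac32<G<2$ on $[0,\frac23]$. Thus
$$\Lambda(k)>\frac3{k^2}+\frac2{1-3k/2}\ge20,$$
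the last minimum being attained at $k=\frac12$.

From $G'=3-kG-G^2$ we get $G''=-G-(k+2G)G'\ge-2$. Hence $-S'\ge\frac32-k$ and $S''\le2+2k$. On $(0,k_0)$ this gives $2S'^2-SS''\ge\frac52-5k+5k^2>0$, so $1/S$ is convex. $\square$

Since $w_x\le0$, equation (2.3) implies
$$Lw+\mu w_x\le r\le Lw-w_x,\tag{4.4}$$
with equality on the left in $\{w>0\}$ and on the right in $\{w<0\}$. As $w$ is $C^1$ and piecewise smooth for $x>0$, these inequalities also hold in the viscosity sense. For stopping times $\tau\le x$, the Itô–Krylov formula gives
$$w(r,x)\le\mathbb E\big[D_\tau w(r_\tau,x-\tau)\big]-\mathbb E\int_0^\tau r_tD_t\,dt.\tag{4.5}$$
Equality holds if $(r_t,x-t)$ stays in $\{w<0\}$ before $\tau$. Taking for $\tau$ the exit time from this set, we obtain
$$w(r,x)\ge-\mathbb E\int_0^xr_t^+D_t\,dt.\tag{4.6}$$

**Proposition 4.3.** *If $\rho(0)=0$, then $\lambda\ge\lambda_c$.*

*Proof.* **Step 1: a self-similar lower limit.** Let
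$$w^\varepsilon(y,x)=\frac{w(\sigma\varepsilon y,\varepsilon^2x)}{\sigma\varepsilon^3},\qquad\underline w(y,x)=\liminf_{\varepsilon\downarrow0,\ (y',x')\to(y,x)}w^\varepsilon(y',x').$$
By construction, $\underline w=x^{3/2}F(y/\sqrt x)$ for $x>0$, with $F$ lower semicontinuous and non-increasing. We have $F\le0$ on $[0,\infty)$, and $F(\eta)\ge-1-\eta^+$ by (4.6). Stability of viscosity supersolutions [5, Section 6] and (4.4) yield
$$F''-\mu\eta F'+3\mu F\le2\eta\quad\text{on }\mathbb R,\tag{4.7}$$
$$F''+\eta F'-3F\le2\eta\quad\text{where }F<0.\tag{4.8}$$

Locally, a smooth change of the dependent and independent variables turns (4.7) into $f''\le0$. A lower semicontinuous supersolution of this equation is either identically $+\infty$, or finite and concave. Hence $F$ is finite and locally semiconcave, and (4.7), (4.8) hold in distributions.

By (4.7), $F$ cannot vanish on an interval of negative numbers. If $F\le0$ everywhere, then $F<0$ everywhere, and (4.8) gives $F''\le2\eta$ for $\eta<0$. This contradicts $F'\le0$ as $\eta\to-\infty$. So $\{F>0\}=(-\infty,-k)$ for some $k\ge0$.

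**Step 2: the left slope.** The polynomial $N=3\eta-\mu\eta^3$ solves the homogeneous equation in (4.7). It is positive for $\eta<\eta_1:=-\sqrt{3/\mu}$. On this half-line, (4.7) says that
$$\Theta=e^{-\mu\eta^2/2}\big(F'N-FN'-2\eta^3\big)$$
is non-increasing. If $\Theta$ were positive somewhere, then $(F/N)'\to+\infty$ as $\eta\to-\infty$, contradicting $F>0$ there. Hence $\Theta\le0$.

Letting $\eta\uparrow\eta_1$ gives $6F(\eta_1)\le2\eta_1^3<0$. Thus $\mu k^2>3$, and $F<0$ on $(-k,\infty)$. Letting $\eta\uparrow-k$ gives
$$F'(-k-)\le-\frac{2k^2}{\mu k^2-3}.$$

**Step 3: the right slope.** The function
$$F_k(\eta)=-\eta-k\,\frac{I_3(-\eta)}{I_3(k)}$$
satisfies (4.8) with equality, and $F_k(-k)=0$, $F_k'(-k)=-S(k)$. For $\delta>0$, the function $F-F_k+\delta(1+\eta^2)$ is a supersolution of the homogeneous equation on $(-k,\infty)$. It is positive at $-k$ and near $\infty$, and it cannot have a negative minimum. Hence $F\ge F_k$, and $F'(-k+)\ge-S(k)$.

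Semiconcavity gives $F'(-k-)\ge F'(-k+)$. Therefore $S(k)\ge2k^2/(\mu k^2-3)>0$, that is,
$$k<k_0\quad\text{and}\quad\Lambda(k)\le\lambda.\tag{4.9}$$
In particular, $\lambda\ge\lambda_c$. $\square$

**Proposition 4.4.** *There is $\lambda^*=\lambda^*(a,\tilde b,\sigma)\in[\lambda_c,\infty)$ such that $\rho(0)>0$ for $\lambda<\lambda^*$ and $\rho(0)=0$ for $\lambda>\lambda^*$.*

*Proof.* By Proposition 2.3, $\rho(0)$ is non-increasing in $\lambda=\mu$. In view of Proposition 4.3, it suffices to show that $\rho(0)=0$ for large $\mu$. All constants below are independent of $\mu$.

Let $B$ be a Brownian motion started at $-\frac12$, and let $\tau_0$ be its exit time from $(-1,2)$. Then
$$\mathbb E\int_0^{\tau_0}B_t\,dt=\tfrac13\big(\mathbb EB_{\tau_0}^3+\tfrac18\big)=\tfrac5{24}.$$
Fix $K$ such that $4\varepsilon:=\sigma\,\mathbb E\int_0^{\tau_0\wedge K}B_t\,dt>0$.

Start the short rate at $-\sigma\delta/2$. Let $\tau$ be the minimum of $K\delta^2$ and its exit time from $(-\sigma\delta,2\sigma\delta)$. As $\delta\downarrow0$, the process $r_{\delta^2t}/(\sigma\delta)$ converges in law to $B$. So there is $\delta_0>0$ such that, for $\delta\le\delta_0$,
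$$\mathbb E\int_0^\tau r_tD_t\,dt\ge3\varepsilon\delta^3,\qquad D_\tau\le2.$$

Suppose $w(-\sigma\delta,0)\le\varepsilon\delta^3$ for some $\delta\le\delta_0$. By (4.5) and monotonicity, $w(r,K\delta^2)<0$ for $r\ge-\sigma\delta/2$. Kato's inequality gives $Lw^++\mu\partial_xw^+\ge-|r|$. Test this on $0\le x\le K\delta^2$ with $\chi(r/(\sigma\delta))$, where $\chi\ge0$ is a fixed smooth bump function supported in $(-\frac12,-\frac14)$. We obtain
$$\mu\,\delta\,w(-\sigma\delta/4,0)\le C\delta^3\big(\delta^{-2}\varepsilon\delta^3+\delta\big)\le C\delta^4.$$
For large $\mu$, this gives $w(-\sigma\delta/4,0)\le\varepsilon(\delta/4)^3$.

To start the induction, test (2.3) with $\varphi$:
$$\frac d{dx}\int h(w)\varphi\,dr=b\int V_x\varphi\,dr\ge0 .$$
Since $h(w(r,\infty))=1$, we get $\mu\int w(r,0)\varphi\,dr\le\int\varphi\,dr$. By monotonicity, $w(-\sigma\delta_0,0)\le C/\mu\le\varepsilon\delta_0^3$ for large $\mu$. Induction along $\delta=4^{-n}\delta_0$ yields $w(0,0)=0$. $\square$

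### 4.3 Small Volatility

**Proposition 4.5.** *For all $a,\tilde b>0$ there is $\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$. We have $\rho(0)=0$ if and only if $\lambda\ge\lambda_c$. In that case*
$$\rho(x)\sim-k\,\sigma\sqrt{\frac x{\xi-\mu}}\qquad(x\downarrow0),\tag{4.10}$$
*where $k$ is the unique solution of $\Lambda(k)=\lambda$ in $[k_c,k_0)$.*

*Proof.* **Step 1: a barrier for $\mu=\lambda_c$.** Put $A=1/(\mu k_c^2-3)>0$ and
$$g^*(y,x)=\begin{cases}A|y|(y^2-k_c^2x),&y\le-k_c\sqrt x,\\ x^{3/2}F_{k_c}(y/\sqrt x),&y\ge-k_c\sqrt x,\end{cases}$$
extended continuously to $x=0$. Since $\Lambda(k_c)=\mu$, the slopes match on the parabola. So $g^*$ is a regular solution of $\frac12g_{yy}+\partial_xh(g)=y$. With $\varpi=x+(y^-)^2$, we have $g^*_y\le-c\varpi$ for some $c>0$, and $|g^*|\le C\varpi$ on bounded sets.

Let $d=a\tilde b$. The function $w^\sigma(y,x)=\sigma^{-4}w(\sigma^2y,\sigma^2x)$ solves
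$$\mathcal P_\sigma w^\sigma:=\tfrac12w^\sigma_{yy}+(d-a\sigma^2y)w^\sigma_y-\sigma^4yw^\sigma+\partial_xh(w^\sigma)=y .$$
For small $\sigma$, (2.6) applies with $K=2a/\tilde b$ and $R=\sigma^2/d$. It gives, locally uniformly in $y$ and uniformly in $x$,
$$w^\sigma(y,x)\le\big(1+o(1)\big)\,d^{-1}\big((d^{-1}-y)^+\big)^2\qquad(\sigma\downarrow0).$$
In particular, $w^\sigma\le0$ for $y\ge1/d$. Insert (2.6) into (4.5), with $\tau=x=\sigma^2T$. By dominated convergence,
$$\limsup_{\sigma\downarrow0}w^\sigma(-dT/4,T)\le d^{-1}\,\mathbb E\Big[\big((d^{-1}-\tfrac34dT-\sqrt TZ)^+\big)^2\Big]-\tfrac14dT^2 .$$
Fix $T$ so large that the right side is negative and
$$2d^{-1}(d^{-1}-y)^2\le A|y|(y^2-k_c^2T)\qquad\text{for }y\le-dT/4.$$

Next fix $\delta>0$ with $\delta(1+4d^2T)\le cd/4$, and put
$$g=g^*+\delta x\big((y-1/d)^+\big)^2 .$$
Choose $y_1>\max(dT/4,1/d)$ such that $g(y_1,\cdot)\ge0$ on $[0,T]$. We apply Proposition 2.2(ii), in the rescaled variables, to $w^\sigma$ and $g$ on $[-y_1,y_1]\times[0,T]$. For small $\sigma$ the boundary conditions hold:

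- We have $w^\sigma\le g$ for $y\le-dT/4$ and for $y=y_1$.
- At $x=0$ we have $g\ge0$, so $Q\ge0$.
- At $x=T$ and $y\ge-dT/4$ we have $w^\sigma\le0$, so $Q\le0$.

For small $\sigma$ the drift $d-a\sigma^2y$ lies in $[d/2,2d]$ on the rectangle. Where $w^\sigma>g$ and $e:=y-1/d>0$, both $g$ and $g^*$ are negative. There the added term contributes, apart from the zero-order term, at most
$$\delta(x+4dxe-e^2)\le\delta x(1+4d^2T).$$
Consequently, a.e. on $\{w^\sigma>g\}$,
$$\mathcal P_\sigma g-y\le\big(-cd/2+cd/4+C\sigma^4\big)\varpi<0 .$$
So there is $\sigma_0$ such that $w^\sigma\le g$ on the rectangle for $\sigma\le\sigma_0$. By Proposition 2.3, this inequality persists for all $\lambda\ge\lambda_c$. As $g(0,0)=0$, we get $\rho(0)=0$. The converse is Proposition 4.3.

**Step 2: the asymptotics.** Let $\lambda\ge\lambda_c$, and take $F$ and $k$ from the proof of Proposition 4.3. Define $\overline F\ge F$ in the same way, with $\limsup$ in place of $\liminf$. By Step 1 and the scale invariance of $g^*$, we have $\overline F\le g^*(\cdot,1)$.

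By (4.4), $\overline F$ satisfies the reverse of (4.8) on all of $\mathbb R$, so it is locally semiconvex. It satisfies the reverse of (4.7) on $\{\overline F>0\}=(-\infty,-\bar k)$, where $k_c\le\bar k\le k$. In particular, $\mu\bar k^2>3$.

The comparison in Step 3 of that proof, with signs reversed, gives $\overline F\le F_{\bar k}<0$ on $(-\bar k,\infty)$. Hence $\overline F'(-\bar k+)\le-S(\bar k)$.

The function $\Theta$ formed with $\overline F$ is non-decreasing on $(-\infty,-\bar k)$. If it were negative somewhere, $\overline F$ would grow faster than any polynomial at $-\infty$, contradicting $\overline F\le g^*(\cdot,1)$. So $\Theta\ge0$, and $\overline F'(-\bar k-)\ge-2\bar k^2/(\mu\bar k^2-3)$.

Semiconvexity now gives $\Lambda(\bar k)\ge\lambda$, while $\Lambda(k)\le\lambda$ by (4.9). Since $\Lambda$ increases strictly on $[k_c,k_0)$, we conclude that $\bar k=k$ and $\Lambda(k)=\lambda$. Thus $F>0$ to the left of $-k$ and $\overline F<0$ to the right of it, which proves (4.10). $\square$

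**Example 4.6.** Let $\xi=2\mu$, so that $\lambda=1$. For all parameters with $b>0$ we have $\rho(0)>0$, and (4.2) holds with $\kappa\approx0.502$.

Numerically, $k_c\approx0.47$ and $\lambda_c\approx22.36$. For small volatility the transition therefore takes place at $\xi\approx1.045\,\mu$. As $\xi$ decreases through this value, the constant in the square-root law jumps from $\kappa(\lambda_c)\approx0.18$ to $k_c$. These decimal values are not used in the proofs. $\blacksquare$

**Remark 4.7.** Two questions remain open when the volatility is not small. We do not know whether $\lambda^*$ can exceed $\lambda_c$, and we have not proved (4.10) in that range. Propositions 2.4, 3.3, 4.1 and 4.4 need no smallness assumption. $\blacksquare$

## References

[1] Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F.: Optimal dividend payout under stochastic discounting. arXiv:2005.11538.

[2] Baouendi, M.S. and Grisvard, P.: Sur une équation d'évolution changeant de type. *J. Funct. Anal.* **2** (1968).

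[3] Basei, M., Cesaroni, A. and Vargiolu, T.: Optimal exercise of swing contracts in energy markets: an integral constrained stochastic optimal control problem. arXiv:1307.1320.

[4] Bender, C. and Dokuchaev, N.: A first-order BSPDE for swing option pricing: classical solutions. arXiv:1402.6444.

[5] Crandall, M.G., Ishii, H. and Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992).

[6] Dalibard, A.-L., Marbach, F. and Rax, J.: Linear and nonlinear parabolic forward-backward problems. arXiv:2203.11067.

[7] Eisenberg, J.: Deterministic income with deterministic and stochastic interest rates. arXiv:1603.09519.

[8] Eisenberg, J.: Unrestricted consumption under a deterministic wealth and an Ornstein–Uhlenbeck process as a discount rate. arXiv:1603.07622.

[9] Evans, J.D., Kuske, R. and Keller, J.B.: American options on assets with dividends near expiry. *Math. Finance* **12** (2002).

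[10] Iyer, S. and Masmoudi, N.: Higher regularity theory for a mixed-type parabolic equation. arXiv:2212.08735.

[11] Kinderlehrer, D. and Nirenberg, L.: Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa* (4) **4** (1977).

[12] Ladyzhenskaya, O.A., Solonnikov, V.A. and Ural'tseva, N.N.: *Linear and Quasi-linear Equations of Parabolic Type.* AMS, Providence (1968).

[13] Lamberton, D. and Villeneuve, S.: Critical price near maturity for an American option on a dividend-paying stock. *Ann. Appl. Probab.* **13** (2003).

[14] Petrosyan, A., Shahgholian, H. and Uraltseva, N.: *Regularity of Free Boundaries in Obstacle-Type Problems.* AMS, Providence (2012).
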